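# On the Soundness of State-Based Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-based causal effect is the probability of one outcome under one intervention. Chen and Darwiche (2025) gave an algorithm that identifies such effects from a causal graph and context-specific independencies, and their main theorem says that it is sound. We give a simpler, self-contained proof of this theorem in full generality. We replace a model by independent noise once it leaves the context, which makes the context-specific edge deletions valid at every instantiation. We then exchange factors between two observationally equivalent models, and a sum of squares shows that the factors coincide. The argument needs neither the Tian–Pearl formula for c-factors nor an induction over their partial marginals. We also verify the formula that the algorithm returns and deduce soundness under state constraints.

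## 1 Introduction

A causal effect describes what happens when a treatment is imposed, such as the chance of a good harvest if every field is irrigated. Hidden common causes can make it differ from the corresponding conditional probability. The effect is *identifiable* when all models that fit our causal knowledge and the observed distribution give it the same value (Pearl, 2009).

When our knowledge is a causal graph, identifiability is decided by the IDENTIFY algorithm (Tian and Pearl, 2003; Huang and Valtorta, 2006) and the ID algorithm (Shpitser and Pearl, 2006). Both break the graph into *c-components* and recover the associated *c-factors*. More effects become identifiable if we also know *context-specific independencies* (CSIs) (Boutilier et al., 1996). Tikka et al. (2019) exploit CSIs through a calculus, and Mokhtarian et al. (2022) give a complete method for contexts on observed roots. Chen and Darwiche (2025) allow arbitrary observed contexts and target individual states of the treatment and outcome. Their Theorem 1 states that their algorithm, ID-CSI, is sound.

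The difficulty in this theorem is that a graph pruned by CSIs is valid only inside a context, while c-factors are extracted by sums that also range outside it. The original proof, which is the only one we know, uses the ratio formula of Tian and Pearl (2003, Lemma 4). It must therefore carry two induction hypotheses, one on the current c-factor and one on all its marginals along a topological order. Maintaining the second requires a case analysis when a leaf is pruned and a variable-by-variable elimination when a c-component is extracted.

We remove the difficulty before the induction begins, by *stopping* the model when it first leaves the context. A single hypothesis then suffices: two stopped models have the same c-factor. The ratio formula is replaced by a one-line sum of squares, and no outside result is invoked.

Both devices have precedents. Mokhtarian et al. (2022), in the necessity part of their Theorem 1, make a variable uniform when its root parents leave a chosen context. We trigger such a replacement by every earlier context variable, whether or not it is a root or a parent, and use it to prove sufficiency. Exchanging factors between two product distributions is the idea behind the cut-and-paste lemma of communication complexity (Bar-Yossef et al., 2004). The initial reduction of a causal effect to c-factors follows Tian and Pearl (2003) and Chen and Darwiche (2025), and is proved again here.

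Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 introduces stopped models and states the soundness results, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 State-Based Identifiability Under CSI Constraints

We work in the setting of Chen and Darwiche (2025). The causal graph $G$ is a DAG over discrete variables, of which $\mathbf V$ are observed and $\mathbf U$ are hidden. Hidden variables may have parents. Two instantiations are *compatible* if they agree on their common variables.

A *model* gives each variable $W$ a conditional probability table (CPT) $\theta_W$, a distribution on $W$ for each instantiation of its parents. As in that paper, the observational distribution $\Pr(\mathbf V)=\sum_{\mathbf U}\prod_W\theta_W$ is assumed strictly positive, while the CPTs may contain zeros. For states $\mathbf x,\mathbf y$ of disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$, the causal effect is

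$$
\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf u,\ \mathbf v\supseteq\mathbf{xy}}\ \prod_{W\notin\mathbf X}\theta_W(\mathbf u,\mathbf v).\tag{1}
$$

We fix a topological order of $G$, to which "before" and "after" refer. A *table* for $W$ is any nonnegative function $t_W$ of $W$ and the variables before it such that $\sum_W t_W=1$. Every CPT is a table. For any set $\mathbf D$, summing out its members from last to first gives

$$
\sum_{\mathbf D}\prod_{W\in\mathbf D}t_W=1,\tag{2}
$$

whatever the states of the other variables.

Let $\{P_1\},\mathbf P_2,\mathbf P_3$ partition the parents of $W$. The CSI $(W\perp\!\!\!\perp P_1\mid\mathbf p_2,\mathbf P_3)$ requires that $\theta_W$ not depend on $P_1$ when $\mathbf P_2=\mathbf p_2$. The algorithm assumes $\mathbf P_2\subseteq\mathbf V$. Accordingly, a *context* is an instantiation $\mathbf s$ of a set $\mathbf S\subseteq\mathbf V$.

**Definition 1.** Given constraints $\mathcal C$, the effect $\Pr_{\mathbf x}(\mathbf y)$ is *identifiable* wrt $\langle G,\mathbf V,\mathcal C\rangle$ if it has the same value in any two models of $G$ that satisfy $\mathcal C$ and share $\Pr(\mathbf V)$. The two models may give the hidden variables different sets of states.

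Identifiability can depend on the state, as Chen and Darwiche (2025) show. A small illustration is the partial exchangeability example of Sarvet et al. (2020); see also Stoltenberg et al. (2026). Take $X\to Y$ with a hidden common parent $U$ and the CSI $(Y\perp\!\!\!\perp U\mid x_0)$. Then $\Pr_{x_0}(y)=\Pr(y\mid x_0)$ is identifiable. Now let $U$ be a fair bit, $X=x_U$, and $Y$ binary. Give $y$ probability $t$ when $(X,U)=(x_1,0)$ and probability $1/2$ otherwise. For every $t$ the CSI holds and $\Pr(X,Y)$ is uniform, yet $\Pr_{x_1}(y)=1/4+t/2$. So $\Pr_{x_1}(y)$ is not identifiable.

## 3 Testing Identifiability with Context-Induced Graphs

The algorithm uses CSIs to delete edges.

**Definition 2** (Chen and Darwiche, 2025). A *context-induced graph (CI-graph)* under $\mathbf s$ results from $G$ by a sequence of edge deletions. Each deleted edge $P_1\to W$ must be justified by a CSI $(W\perp\!\!\!\perp P_1\mid\mathbf p_2,\mathbf P_3)$ in $\mathcal C$ such that $\mathbf p_2\subseteq\mathbf s$ and all of $\mathbf P_2$ are still parents of $W$.

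We need one property of these graphs. It is Proposition 4(ii) of the same paper, and we give it a direct proof.

**Lemma 1.** *Let $H$ be a CI-graph under $\mathbf s$, and consider a model satisfying $\mathcal C$. When the parents of $W$ in $H$ have states compatible with $\mathbf s$, the CPT $\theta_W$ does not depend on the deleted parents.*

Write $H_{\mathbf D}$ for the subgraph of $H$ induced by $\mathbf D$. The *maximal c-components* of a graph are the connected components that remain when only the edges leaving hidden variables are kept (Tian and Pearl, 2002). We use only that they partition the nodes and that a hidden node lies in the same part as its children.

Algorithm 1 restates ID-CSI. We omit the order in which it searches through its choices, since our results hold for every successful choice.

> **Algorithm 1: ID-CSI** (Chen and Darwiche, 2025)
>
> 1. Choose a CI-graph $T$ under $\mathbf{xy}$. Let $\mathbf M$ consist of $\mathbf Y$ and its ancestors in $T$ after $\mathbf X$ is deleted. Let $\mathbf C_1,\dots,\mathbf C_m$ be the maximal c-components of $T_{\mathbf M}$.
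>
> 2. For each $\mathbf C=\mathbf C_i$, choose a context $\mathbf s$ and a CI-graph $H$ under $\mathbf s$ such that:
>
>    (a) each member of $\mathbf C$ has the same parents in $T$ and $H$;
>
>    (b) $\mathbf s\setminus\mathbf{xy}$ assigns no state to a member of $\mathbf C$ or to a $T$-parent of one;
>
>    (c) the set $\mathbf D=\mathbf V\cup\mathbf U$ can be reduced to $\mathbf C$ by the following steps.
>    - *Prune:* remove from $\mathbf D$ a leaf $L$ of $H_{\mathbf D}$ with $L\notin\mathbf S\cup\mathbf C$.
>    - *Split:* replace $\mathbf D$ by a maximal c-component $\mathbf A\supseteq\mathbf C$ of $H_{\mathbf D}$.
>
> 3. If such choices are found, return the formula built from these steps (see Appendix A.2). Otherwise return FAIL.

In the example of Section 2, the algorithm succeeds on $\Pr_{x_0}(y)$ with $\mathbf s=x_0$ and with $T=H$ obtained by deleting $U\to Y$. Here $\mathbf M=\{Y\}$, and one split reaches it.

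## 4 Establishing Soundness Using Stopped Models

### 4.1 Stopping a Model When It Leaves the Context

Imagine sampling the variables in order. We follow the model until some variable takes a state that conflicts with $\mathbf s$, and draw all later variables as independent noise. For this purpose, fix a strictly positive distribution $\pi_W$ on the states of each variable $W$, for instance the uniform one if there are finitely many. For observed $W$, we use the same $\pi_W$ in both models being compared.

**Definition 3.** The model *stopped* outside $\mathbf s$ has the tables

$$
\theta^*_W=\begin{cases}\theta_W&\text{if the states of the variables before }W\text{ are compatible with }\mathbf s,\\ \pi_W&\text{otherwise.}\end{cases}
$$

The *stopped c-factor* of a set $\mathbf D$ is $Q^*[\mathbf D]=\sum_{\mathbf D\cap\mathbf U}\prod_{W\in\mathbf D}\theta^*_W$.

Let $H$ be a CI-graph under $\mathbf s$. Which case applies is decided by $\mathbf S$, and Lemma 1 covers the first case. Hence, at *all* instantiations,

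$$
\theta^*_W\text{ depends only on }W,\text{ its parents in }H,\text{ and }\mathbf S.\tag{3}
$$

Stopping thus trades the deleted edges for edges leaving $\mathbf S$. These do not alter the c-components, because $\mathbf S$ is observed. They do explain why the algorithm may not prune a context variable.

For example, take $X\to Z\to Y$ with a hidden parent $U$ of all three variables and the CSI $(Z\perp\!\!\!\perp U\mid x)$. Deleting $U\to Z$ gives the front-door graph, in which one would split to $\{U,X,Y\}$ and then prune $X$. In the stopped model, $\theta^*_Y$ depends on $X$, so $X$ is no longer a leaf. Indeed, $\Pr_x(y)$ is not identifiable here (Chen and Darwiche, 2025, Proposition 5).

### 4.2 Exchanging C-Factors Between Two Models

The next lemma is the core of the proof. Subscripts distinguish the two models.

**Lemma 2.** *Let two models satisfy $\mathcal C$ and share $\Pr(\mathbf V)$, and let $H$ be a CI-graph under $\mathbf s$. If $\mathbf D$ is reached from $\mathbf V\cup\mathbf U$ by prune and split steps, then $Q^*_1[\mathbf D]$ and $Q^*_2[\mathbf D]$ are the same strictly positive function of $\mathbf V$.*

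The idea for a split is as follows. The common c-factor has two factorizations $a_1b_1=a_2b_2$, one from each model. The mixed products $a_1b_2$ and $a_2b_1$ are distributions too, so $(a_1-a_2)(b_2-b_1)$ sums to zero. But this product is positive wherever $a_1\ne a_2$, and zero elsewhere.

The causal effect is a sum of products of entries of stopped c-factors. This yields the main theorem.

**Theorem 1** (Chen and Darwiche, 2025, Theorem 1). *Suppose $\mathcal C$ consists of CSIs and Algorithm 1 returns a formula for $\Pr_{\mathbf x}(\mathbf y)$. Then $\Pr_{\mathbf x}(\mathbf y)$ is identifiable wrt $\langle G,\mathbf V,\mathcal C\rangle$.*

The proof never uses condition (a), so the test remains sound without it. Nor does it inspect the returned formula. As a supplement, we check the formula by letting it play the role of the second model.

**Proposition 1.** *A formula returned by Algorithm 1 evaluates to $\Pr_{\mathbf x}(\mathbf y)$ in every model satisfying $\mathcal C$.*

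### 4.3 Adding State Constraints

A *state constraint* lists the possible states of a variable. The second algorithm of Chen and Darwiche (2025), ID-CSI-STATE, chooses contexts $\mathbf s_1,\dots,\mathbf s_k$ on subsets of $\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ such that every permitted instantiation of $\mathbf V$ extends exactly one of them. If Algorithm 1 succeeds on each $\Pr_{\mathbf x}(\mathbf y,\mathbf s_j)$, it returns the sum of the resulting formulas.

**Theorem 2** (Chen and Darwiche, 2025, Theorem 2). *Suppose $\mathcal C_1$ consists of CSIs, $\mathcal C_2$ consists of state constraints, and ID-CSI-STATE returns a formula for $\Pr_{\mathbf x}(\mathbf y)$. Then $\Pr_{\mathbf x}(\mathbf y)$ is identifiable wrt $\langle G,\mathbf V,\mathcal C_1\cup\mathcal C_2\rangle$.*

## 5 Conclusion

We derived the soundness of ID-CSI from two observations. A stopped model obeys the CI-graph everywhere, apart from edges leaving the context variables. A positive c-factor determines its factors, because parts of two models can be combined into a third. With no CSIs and the empty context, the same argument proves the soundness of classical c-component identification. We have not addressed completeness under CSIs.

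## A Proofs

### A.1 Soundness Proofs

**Proof of Lemma 1.** For each deleted parent of $W$, fix a state compatible with $\mathbf s$. Reset the deleted parents to these states one at a time, in the reverse order of their deletion. When a parent is reset, all parents that survived its deletion already have states compatible with $\mathbf s$. The CSI that justified the deletion therefore applies, and $\theta_W$ is unchanged. The final instantiation does not depend on the original states of the deleted parents, so neither does $\theta_W$. ∎

**Proof of Lemma 2.** Call a set *closed* if it contains every hidden $H$-parent of its members. The set $\mathbf V\cup\mathbf U$ is closed. If $\mathbf D$ is closed, then so is $\mathbf D$ minus a leaf of $H_{\mathbf D}$, and so is any union of maximal c-components of $H_{\mathbf D}$. By (3), the stopped tables of a closed set involve no hidden variable outside it. Hence all stopped c-factors below are functions of $\mathbf V$. We use induction on the number of steps.

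*Start.* Given $\mathbf v$, let $\mathbf R$ be the set of observed variables after the first one at which $\mathbf v$ conflicts with $\mathbf s$, with $\mathbf R=\emptyset$ if there is no conflict. The variables up to and including the first conflict keep their CPTs, whose product is their marginal distribution by (2). Each later variable $W$ has table $\pi_W$. Summing out $\mathbf U$ gives, at $\mathbf v$,

$$
Q^*[\mathbf V\cup\mathbf U]=\Pr(\mathbf V\setminus\mathbf R)\prod_{W\in\mathbf R}\pi_W.\tag{4}
$$

This is positive and the same for both models.

*Prune.* Since $L$ is a leaf of $H_{\mathbf D}$ and $L\notin\mathbf S$, (3) shows that $\theta^*_L$ is the only stopped table of $\mathbf D$ that involves $L$. So in each model, $Q^*[\mathbf D\setminus\{L\}]$ equals $\sum_LQ^*[\mathbf D]$ if $L$ is observed, and $Q^*[\mathbf D]$ if $L$ is hidden.

*Split.* Put $\mathbf B=\mathbf D\setminus\mathbf A$, $a_j=Q^*_j[\mathbf A]$ and $b_j=Q^*_j[\mathbf B]$. Both $\mathbf A$ and $\mathbf B$ are closed, so their tables share no hidden variable. Hence $a_jb_j=Q^*_j[\mathbf D]$, and by induction $a_1b_1=a_2b_2>0$. In particular, all four factors are positive.

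Fix the states of $\mathbf V\setminus\mathbf D$. Apply (2) to the stopped tables of $\mathbf A$ from model $j$ and those of $\mathbf B$ from model $k$, with each hidden variable taking its states from the model that supplies its table. This gives $\sum_{\mathbf D\cap\mathbf V}a_jb_k=1$ for all $j,k\in\{1,2\}$. Since $b_2=a_1b_1/a_2$,

$$
\sum_{\mathbf D\cap\mathbf V}\frac{b_1}{a_2}\,(a_1-a_2)^2=\sum_{\mathbf D\cap\mathbf V}(a_1-a_2)(b_2-b_1)=1-1-1+1=0.\tag{5}
$$

Therefore $a_1=a_2$. ∎

**Proof of Theorem 1.** On instantiations extending $\mathbf{xy}$, each $\theta_W$ depends only on $W$ and its $T$-parents, by Lemma 1. The $T$-parents of $\mathbf M$ lie in $\mathbf M\cup\mathbf X$, so the variables outside $\mathbf M\cup\mathbf X$ sum out of (1) by (2). Every hidden $T$-parent of a member of $\mathbf C_i$ lies in $\mathbf M$, and hence in $\mathbf C_i$. The sum over hidden variables therefore factors. With $\mathbf X,\mathbf Y$ fixed at $\mathbf{xy}$,

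$$
\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{(\mathbf M\cap\mathbf V)\setminus\mathbf Y}\ \prod_{i=1}^mQ[\mathbf C_i],\qquad\text{where }Q[\mathbf C]=\sum_{\mathbf C\cap\mathbf U}\prod_{W\in\mathbf C}\theta_W.\tag{6}
$$

Fix $\mathbf C=\mathbf C_i$, its context $\mathbf s$, and any $\mathbf v\supseteq\mathbf{xy}$. Let $\mathbf v'$ be $\mathbf v$ with the states of $\mathbf S$ overwritten by $\mathbf s$. By (b), this changes no member of $\mathbf C$ and no $T$-parent of one. By Lemma 1 for $T$, it then changes no $\theta_W$ with $W\in\mathbf C$. Stopping has no effect at $\mathbf v'$, since $\mathbf v'\supseteq\mathbf s$. Hence

$$
Q[\mathbf C](\mathbf v)=Q^*[\mathbf C](\mathbf v').\tag{7}
$$

By (c) and Lemma 2, the right side is the same in any two models that satisfy $\mathcal C$ and share $\Pr(\mathbf V)$. By (6), so is $\Pr_{\mathbf x}(\mathbf y)$. ∎

**Proof of Theorem 2.** Every model satisfying $\mathcal C_2$ has $\Pr_{\mathbf x}(\mathbf y)=\sum_j\Pr_{\mathbf x}(\mathbf y,\mathbf s_j)$. Each term is identifiable under $\mathcal C_1$ by Theorem 1. ∎

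### A.2 The Returned Formula

The theorems above do not depend on this subsection. While reducing $\mathbf D$ to $\mathbf C_i$, ID-CSI maintains an expression $f$, initially $\Pr(\mathbf V)$. For $W\in\mathbf D\cap\mathbf V$, let $f_{\le W}$ be the sum of $f$ over the members of $\mathbf D\cap\mathbf V$ after $W$, and let $k_W=f_{\le W}/\sum_Wf_{\le W}$. The updates are:

- Pruning an observed $L$ replaces $f$ by $\sum_Lf$. Pruning a hidden $L$ leaves $f$ unchanged.
- Splitting to $\mathbf A$ replaces $f$ by $\prod_{W\in\mathbf A\cap\mathbf V}k_W$.

The output is (6), with each $Q[\mathbf C_i]$ replaced by its final $f$ with $\mathbf S$ set to $\mathbf s$. Here we read the sums in the original pseudocode as in IDENTIFY: sums of $f$ range over observed variables only, and the outer sum ranges within $\mathbf M$. Any variable left free may be given an arbitrary state.

**Proof of Proposition 1.** With $\mathbf R$ as in (4), define

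$$
f^*=\Big(\sum_{\mathbf R\cap\mathbf D}f\Big)\prod_{W\in\mathbf R\cap\mathbf D}\pi_W.
$$

We show by induction that $f$ is a product of positive tables over observed variables, one for each $W\in\mathbf D\cap\mathbf V$, and that $f^*=Q^*[\mathbf D]$. Whenever $f$ is such a product, (2) shows that its tables are the $k_W$ and that $f^*=\prod_Wk^*_W$, where $k_W$ is stopped as in Definition 3.

*Start.* The claims follow from the chain rule and (4).

*Prune.* A hidden leaf changes nothing, so let $L$ be observed and $g=\sum_Lf$. Then $g_{\le W}$ is $\sum_Lf_{\le W}$ if $L$ is before $W$, and $f_{\le W}$ otherwise. In either case it involves no variable after $W$, so the chain rule writes $g$ as a product of positive tables. Since $L\notin\mathbf S$, the set $\mathbf R$ does not depend on the state of $L$. Hence $g^*=\sum_Lf^*=\sum_LQ^*[\mathbf D]=Q^*[\mathbf D\setminus\{L\}]$.

*Split.* The new expression is a product of positive tables by construction. With $\mathbf B=\mathbf D\setminus\mathbf A$, put

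$$
a_1=Q^*[\mathbf A],\qquad b_1=Q^*[\mathbf B],\qquad a_2=\prod_{W\in\mathbf A\cap\mathbf V}k^*_W,\qquad b_2=\prod_{W\in\mathbf B\cap\mathbf V}k^*_W.
$$

By induction $a_1b_1=a_2b_2>0$, and by (2) all four products $a_jb_k$ sum to one over $\mathbf D\cap\mathbf V$. So (5) gives $a_2=a_1$, which is the claim for $\mathbf A$.

At the end $\mathbf D=\mathbf C_i$. For $\mathbf v'\supseteq\mathbf s$ we have $\mathbf R=\emptyset$, so $f(\mathbf v')=f^*(\mathbf v')=Q^*[\mathbf C_i](\mathbf v')$. By (6) and (7), the output equals $\Pr_{\mathbf x}(\mathbf y)$. ∎
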